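# Computing the Selection Bias of Constant-step Stochastic Approximation with Several Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic approximation with constant step-size $\alpha$ and parameter-dependent Markovian noise, started from a smooth density, when the limiting ODE has several attractors. Trajectories that pass near a saddle amplify errors exponentially fast. We prove that this amplification cancels in law, provided that the ODE leaves the basin boundaries at an exponential rate and satisfies Smale's transversality condition on them. The probability of selecting the $i$th attractor then has an expansion $p_i+\alpha v_i+\cdots$ to every order, whatever the dynamics on the attractors, and we give a formula for $v_i$. When the attractors are stable equilibria, the law of the iterates is $O(\alpha)$-close to that of the ODE from the first iteration up to iteration $e^{c/\alpha}$. These results cover gradient descent and SGD on non-convex Morse–Smale losses. Without transversality, the error can be at least of order $\alpha^\gamma$ with $\gamma>0$ arbitrarily small.

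## 1 Introduction

Many algorithms in optimization and reinforcement learning are stochastic approximations (SA):
$$\theta_{n+1}=\theta_n+\alpha\big(f(\theta_n,X_n)+M_{n+1}\big).\tag{1}$$
Here $\theta_n\in\mathbb R^d$, $M$ is a martingale difference sequence, and the transition probabilities of $X_n$ may depend on $\theta_n$. For small $\alpha$, one approximates $\theta_n$ by the value $\phi_{n\alpha}(\theta_0)$ of the solution of an averaged ODE $\dot\vartheta=\bar f(\vartheta)$.

Allmeier and Gast [1] measured the accuracy of this approximation when the ODE has a single, exponentially stable attractor. The error on $\mathbb E[h(\theta_n)]$ is $O(\alpha)$ uniformly in $n$, and its time average is $\alpha V+O(\alpha^2)$. They leave open the case of several attractors, which is the usual situation in non-convex optimization.

This case raises a new question: *which attractor does the algorithm select?* The answer is decided near the boundaries between basins. There, the derivatives of $\phi_t$ grow exponentially, whereas the analysis of [1] rests on their decay. Gronwall's inequality only yields a rate $\alpha^\gamma$, with an exponent that depends on the ODE. A comparison of trajectories should not be expected to beat $\sqrt\alpha$, because the noise can push across a boundary any point that starts within $\sqrt\alpha$ of it.

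We show that the bias is nevertheless of order $\alpha$, and that it can be computed. Let $\theta_0$ have a smooth density. Let $N_i$ be a trapping neighborhood of the $i$th attractor, and $p_i$ the probability that the ODE reaches it. Theorem 1 states that, between iterations $C\alpha^{-1}\log(1/\alpha)$ and $e^{c/\alpha}$,
$$\mathbf P(\theta_n\in N_i)=p_i+\alpha v_{i,1}+\dots+\alpha^{J-1}v_{i,J-1}+O(\alpha^J)$$
for every $J$. The attractors may be points, manifolds of minimizers, cycles or chaotic sets. When they are stable equilibria, Theorem 2 gives
$$\sup_{n\le e^{c/\alpha}}\big|\mathbb E[h(\theta_n)]-\mathbb E[h(\phi_{n\alpha}(\theta_0))]\big|\le C\alpha .$$
Theorem 3 splits the bias of the averaged iterates into a local part, of the kind found in [1], and a selection part of the same order. Richardson–Romberg extrapolation removes both.

The main hypothesis is that stable and unstable directions are transverse. Theorem 4 shows that it cannot be dropped. We use it to integrate by parts on the space of trajectories, which replaces the exponential Gronwall factor by a polynomial one.

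*Roadmap.* Section 2 discusses earlier work and Section 3 sets up the model. The theorems and an example are in Section 4. Section 5 proves the central estimate. The appendices deduce the theorems from it and prove the technical lemmas.

## 2 Related work

The ODE method gives a qualitative description of SA, including with several attractors [4, 11]. On a fixed time horizon, weak error expansions go back to Talay and Tubaro [18]; see [12] for SGD. Their constants grow exponentially with the horizon.

Long-run bias expansions and their use for extrapolation are developed in [7, 10, 1], and recently in [21] for contractive SA. These works concern a single stable equilibrium. Feng, Gao, Li, Liu and Lu [8] obtain an expansion that is uniform in time, for SGD confined to a strongly convex neighborhood of a minimum. Our analysis near a stable equilibrium (Lemma 11) follows [1, 8].

For several attractors, large deviations describe the transitions that occur after exponentially long times [2]. We study the period before these transitions. Escape times from saddles are studied in [20]. Noise along saddle connections is analyzed by Bakhtin [3], and the example of Theorem 4 relies on that mechanism.

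The closest result that we know is due to Dang and Rivière [6]. They consider a Morse–Smale gradient flow on a compact manifold, $C^1$-linearizable at its critical points and perturbed by isotropic Brownian noise. Using anisotropic Sobolev spaces, they prove that the low-lying spectral projector converges to the long-time limit of the flow. For functions, this amounts to the convergence of the selection probabilities. They also note that their method gives a first-order rate for a related quantity. Similar spaces give high-order perturbation expansions for Anosov maps [9]. Our results cover non-gradient dynamics, arbitrary attractors and discrete Markovian noise. To our knowledge, the expansion of the selection probabilities and the bound of Theorem 2 are new even for SGD with independent samples.

Our proof borrows several ideas. Perturbed test functions [11] remove the Markovian noise. The link between transversality, bounded adjoint solutions and shadowing comes from Mañé [13]; see also [15]. The integration by parts is the finite-dimensional formula underlying Malliavin calculus [14]. The vector field to which we apply it is a version of the least-squares shadowing direction of [19]. Integration by parts along unstable directions also appears in Ruelle's linear response theory [16].

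## 3 Model and preliminaries

### 3.1 Model and first assumptions

The variable $X_n$ takes values in a finite set $\mathcal X$. We write $F_{n+1}=f(\theta_n,X_n)+M_{n+1}$. We denote by $C_b^\infty$ the smooth functions that are bounded together with each of their derivatives.

- **(A1)** Given the past, the law of $(F_{n+1},X_{n+1})$ depends only on $(\theta_n,X_n)$, and not on $n$ or $\alpha$. The variable $F_{n+1}$ is bounded by a constant. For every multi-index $\beta$, the function
$$K^\beta_{x,x'}(\theta)=\mathbb E\big[F_{n+1}^\beta\mathbf 1_{\{X_{n+1}=x'\}}\mid\theta_n=\theta,X_n=x\big]$$
belongs to $C_b^\infty$.
- **(A2)** The transition matrix $K(\theta)=K^0(\theta)$ has a single recurrent class, which may be periodic. The matrix $(I-K(\theta)+\mathbf 1\mathbf 1^\top/|\mathcal X|)^{-1}$ is bounded in $\theta$, as is automatic on compact sets.
- **(A3)** $X_0=x_0$ is fixed, and $\theta_0$ has a smooth, compactly supported density $\rho$.

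### 3.2 Averaged ODE and assumptions on the basins

For a function $u(\theta,x)$, let $\pi u(\theta)$ be its mean under the stationary law of $K(\theta)$. Let $Gu$ solve the Poisson equation $(I-K)Gu=u-\pi u$ with $\pi Gu=0$. By (A2), the operators $\pi$ and $G$ preserve $C_b^\infty$. We set $\bar f=\pi f$ and $g=Gf$, and we call $\phi_t$ the flow of $\bar f$.

For fixed $\theta$, let $\mathbb E_\pi$ be the expectation over one step $(X,F,X')$ with $X$ stationary. Define
$$\begin{aligned}
\Sigma(\theta)&=\mathbb E_\pi\big[(F-\bar f(\theta)+g(\theta,X')-g(\theta,X))^{\otimes2}\big],\\
b(\theta)&=\mathbb E_\pi[Dg(\theta,X')F]-\tfrac12D\bar f(\theta)\bar f(\theta),\\
\mathcal A&=b\cdot\nabla+\tfrac12\Sigma:D^2 .
\end{aligned}\tag{2}$$

- **(A4)** One of the following holds.
  - (a) The matrix $\Sigma(\theta)$ is positive definite, uniformly in $\theta$.
  - (b) The noise is exogenous: $F_{n+1}=F(\theta_n,\omega_{n+1})$, where the conditional law of $(\omega_{n+1},X_{n+1})$ depends only on $X_n$, and each derivative of $F(\cdot,\omega)$ is bounded uniformly in $\omega$.

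A *trap* is a bounded open set $O$ such that $\phi_t(\overline O)\subset O$ for all $t>0$.

- **(A5)** A trap $\Theta$ contains the support of $\rho$, as well as traps $N_1,\dots,N_q$ with disjoint closures. With $N=\bigcup_iN_i$, there are $C,c>0$ such that
$$\mathrm{Leb}\{\theta\in\Theta:\phi_t(\theta)\notin N\}\le Ce^{-ct}\qquad(t\ge0).\tag{3}$$

The $i$th basin is $\mathcal B_i=\bigcup_{t\ge0}\phi_{-t}(N_i)$, and $p_i=\int_{\mathcal B_i}\rho$. Let $E^s(\theta)$ and $E^u(\theta)$ be the spaces of vectors $v$ such that $D\phi_t(\theta)v\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively.

- **(A6)** If $\phi_t(\theta)\in\overline\Theta\setminus N$ for all $t\in\mathbb R$, then
$$E^s(\theta)+E^u(\theta)+\mathbb R\bar f(\theta)=\mathbb R^d.\tag{4}$$

Theorems 2 and 3 use one more assumption.

- **(A7)** All solutions started in $N_i$ converge to a point $\theta_i^*\in N_i$, and $D\bar f(\theta_i^*)$ is Hurwitz.

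### 3.3 Discussion of the assumptions and limits

The main example is the gradient flow of a Morse–Smale loss: the critical points are non-degenerate, and their stable and unstable manifolds meet transversally. This is the generic situation among gradient flows [17], and Lemma 12 shows that it implies (A5)–(A7). We state the assumptions abstractly to allow other boundaries. These include saddle cycles and horseshoes, from which exponential escape is classical [5].

Case (b) of (A4) allows any degeneracy of the noise. It covers mini-batch SGD, SGD with Markovian data, and deterministic gradient descent. We do not treat noise that is both degenerate and parameter-dependent. The global bounds in (A1), (A2) and (A4) are a convenience. By Lemma 10, modifying the model outside $\Theta$ changes the quantities that we study by an exponentially small amount.

Some condition on the initial law is needed, since an ODE started at a saddle stays there while the algorithm generally leaves it. The restriction $n\le e^{c/\alpha}$ excludes metastable transitions. Our constants depend on the dimension and on the geometry of the flow, and are not explicit.

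### 3.4 Notations

We set $\varepsilon=\sqrt\alpha$ and use two families of norms:
$$\|u\|_r=\max_{|\beta|\le r}\sup|\partial^\beta u|,\qquad |u|_r=\max_{|\beta|\le r}\varepsilon^{|\beta|}\sup|\partial^\beta u| .$$
The transition operator of $(\theta_n,X_n)$ is $P$. The density of $\phi_s(\theta_0)$ is $\rho_s$, and $\mathcal A^*$ is the formal adjoint of $\mathcal A$.

The positive constants $C,c,p,r$ may change from line to line. They may depend on the model and on the order of the expansion. They may also depend on the test function, unless its norm is displayed. They never depend on $\alpha$ or on time. All statements are for $\alpha$ small enough.

## 4 Main results and illustration

### 4.1 Theoretical results

The first result describes the choice of the attractor. It assumes nothing about the long-run behavior inside the traps.

**Theorem 1.** *Assume (A1)–(A6). There are $c>0$ and real numbers $v_{i,j}$ with the following property. For every $J\ge1$ there is $C$ such that, for $C\alpha^{-1}\log(1/\alpha)\le n\le e^{c/\alpha}$,*
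$$\Big|\mathbf P(\theta_n\in N_i)-p_i-\sum_{j=1}^{J-1}\alpha^jv_{i,j}\Big|\le C\alpha^J.\tag{5}$$
*The first coefficient $v_i:=v_{i,1}$ is*
$$v_i=-\int_{\mathcal B_i}\operatorname{div}\big(\rho\,g(\cdot,x_0)\big)\,d\theta+\int_0^\infty\Big(\int_{\mathcal B_i}\mathcal A^*\rho_s\,d\theta\Big)ds,\tag{6}$$
*where the inner integral decays exponentially in $s$.*

Both terms of (6) are fluxes through the boundary of the basin. They are written as volume integrals, so they make sense even when the boundary is irregular. The first comes from the initial state of the Markov chain. The second accumulates the effects of noise and discretization.

The second result covers the whole trajectory, including the passages near saddles.

**Theorem 2.** *Assume (A1)–(A7) and let $h\in C_b^\infty$. There are $C,c>0$ such that, for all $0\le n\le e^{c/\alpha}$,*
$$\big|\mathbb E[h(\theta_n)]-\mathbb E[h(\phi_{n\alpha}(\theta_0))]\big|\le C\alpha .$$

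To identify the long-run bias, define the local constants
$$V_i^{\rm loc}=\int_0^\infty\mathcal A(h\circ\phi_s)(\theta_i^*)\,ds.\tag{7}$$
Each plays for $\theta_i^*$ the role of the constant $V$ of [1]. As in that paper, we average over time because $X$ may be periodic.

**Theorem 3.** *Assume (A1)–(A7) and let $h\in C_b^\infty$. There are $C,c>0$ such that, for $C\alpha^{-1}\log(1/\alpha)\le n\le e^{c/\alpha}$,*
$$\Big|\frac1n\sum_{k=n}^{2n-1}\mathbb E[h(\theta_k)]-\sum_ip_ih(\theta_i^*)-\alpha V\Big|\le C\alpha^2,\qquad V=\sum_ip_iV_i^{\rm loc}+\sum_iv_i\,h(\theta_i^*).$$

The last result shows that no universal polynomial rate holds without transversality.

**Theorem 4.** *For every $\gamma\in(0,1)$, there is an SGD recursion on $\mathbb R^2$ with independent additive noise that satisfies (A1)–(A5) and (A7), has only non-degenerate critical points in $\overline\Theta$, and is such that*
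$$\max_i|\mathbf P(\theta_n\in N_i)-p_i|\ge c\,\alpha^\gamma\qquad\text{for all }n\ge\alpha^{-1}\log(1/\alpha).$$

### 4.2 Selection and extrapolation: illustration of Theorems 1 and 3

Let $X_n\in\{-1,1\}$ change sign with probability $\kappa(\theta_n)$, where $\kappa\in C_b^\infty$ is bounded away from $0$ and $1$. Take $M=0$ and $f(\theta,x)=\theta-\theta^3+x$, with the cubic truncated outside $[-3,3]$. Let $\rho$ be supported in $\Theta=(-2,2)$. The ODE is a symmetric double well.

Here $g=x/(2\kappa)$ and $\Sigma=1/\kappa-1$. At $\theta=0$, we have $b-\Sigma'/2=\kappa'/\kappa$, $\rho_s(0)=e^{-s}\rho(0)$ and $\rho_s'(0)=e^{-2s}\rho'(0)$. For the basin $(0,\infty)$, formula (6) gives
$$v_+=\rho(0)\,\frac{x_0+2\kappa'(0)}{2\kappa(0)}-\rho'(0)\,\frac{1-\kappa(0)}{4\kappa(0)} .$$
Suppose that $\rho$ is even and that $x_0$ is drawn uniformly. The right well is then selected with probability
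$$\tfrac12+\alpha\rho(0)\kappa'(0)/\kappa(0)+O(\alpha^2).$$
The algorithm favors one well, although the ODE, the initialization and the stationary law of the noise are all symmetric. No analysis near the attractors can detect this term.

In general, let $m^{(\alpha)}$ be the time average in Theorem 3 for step-size $\alpha$. Then
$$2m^{(\alpha)}-m^{(2\alpha)}=\sum_ip_ih(\theta_i^*)+O(\alpha^2).$$
Likewise, combining $J$ step-sizes in (5) recovers $p_i$ up to $O(\alpha^J)$. These statements concern expectations: two individual runs may end in different basins.

## 5 Proof overview and integration by parts

### 5.1 Proof overview

We first remove the Markovian component by comparing generators. We then group the iterations into blocks of about $1/\alpha$ steps. Each block acts as the flow of the ODE followed by a perturbation of size $\varepsilon$ (Section 5.2).

The main step is to expand in the size of the perturbation *after integrating over $\theta_0$*. Transversality implies that a perturbation of the dynamics can be compensated by a displacement of the whole path that is only polynomially larger (Lemma 7). Integrating by parts along this displacement bounds all derivatives by powers of the time horizon (Lemma 8). The result is an expansion with remainder $\alpha^Jt^p$ (Proposition 9).

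This remainder is small enough to reach any multiple of the time $\log(1/\alpha)$. By then the algorithm has entered a trap, and the theorems follow (Appendix A).

### 5.2 Comparison of generators

The next two lemmas are proved in Appendix B. We fix an integer $m\ge3$.

**Lemma 5.** *Assume (A1)–(A2). There are differential operators $L_j$ and $\chi_j$ in $\theta$, of order at most $j$ and with coefficients in $C_b^\infty$, where the coefficients of $\chi_j$ also depend on $x$. The operators $L_0$ and $\chi_0$ are the identity, the others vanish on constants, and*
$$\chi_1=g\cdot\nabla,\qquad L_1=\bar f\cdot\nabla,\qquad L_2=\tfrac12L_1^2+\mathcal A .$$
*The operators $\Pi=\sum_{j\le m}\alpha^j\chi_j$ and $S=\sum_{j\le m}\alpha^jL_j$ satisfy*
$$|P\Pi u-\Pi Su|(\theta,x)\le C\sum_{j=m+1}^{2m}\alpha^j\|u\|_j,\tag{8}$$
*where the norms may be taken on the ball of radius $C\alpha$ around $\theta$.*

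This lemma gives the classical finite-horizon expansion. Define $\mathcal A_j$ by the identity of formal series
$$\sum_j\alpha^j\mathcal A_j=\alpha^{-1}\log\sum_j\alpha^jL_j .$$
Thus $\mathcal A_0=L_1$, $\mathcal A_1=\mathcal A$, and every $\mathcal A_j$ vanishes on constants. Set $U_0(t)h=h\circ\phi_t$ and
$$U_j(t)h=\sum_{l=1}^j\int_0^t\big(\mathcal A_lU_{j-l}(t-s)h\big)\circ\phi_s\,ds\quad(j\ge1),\qquad V_j(t,h)=\sum_{l=0}^j\mathbb E\big[\chi_lU_{j-l}(t)h(\theta_0,x_0)\big].\tag{9}$$
Each norm $\|U_j(t)h\|_r$ grows at most exponentially in $t$. The series $U=\sum_j\alpha^jU_j$ is the unique formal solution of $\partial_tU=(\sum_j\alpha^j\mathcal A_j)U$ with $U(0)=\mathrm{Id}$. Hence $U(t+s)=U(t)U(s)$, and
$$V_j(t+s,h)=\sum_{l=0}^jV_{j-l}(t,U_l(s)h).\tag{10}$$

We also have $e^{\alpha\partial_t}U=(\sum_j\alpha^jL_j)U$ as formal series. Let $u_t=\sum_{j\le m}\alpha^jU_j(t)h$. Taylor's formula in $t$ and (8) give
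$$|P\Pi u_t-\Pi u_{t+\alpha}|(\theta,x)\le C\alpha^{m+1}\sup_{t\le s\le t+\alpha}\max_{j\le m}\|U_j(s)h\|_r,\tag{11}$$
again with local norms. Summing over the steps, we obtain for bounded $n\alpha$
$$P^n\Pi h=\Pi u_{n\alpha}+O(\alpha^m),\qquad \mathbb E[\Pi h(\theta_n,X_n)]=\sum_{j<m}\alpha^jV_j(n\alpha,h)+O(\alpha^m).\tag{12}$$

In case (a) of (A4), we also need a comparison for test functions that vary on the scale $\varepsilon$. It is an Edgeworth expansion for one block. Let $Z$ be a standard Gaussian vector.

**Lemma 6.** *Assume (A1), (A2) and (A4)(a). For $\tau\in[1,3]$, there are a matrix $\sigma_\tau(\theta)$ and a polynomial $a_\tau(\varepsilon,\theta,z)$ in $(\varepsilon,z)$ with $a_\tau(0,\theta,z)=1$. Their coefficients do not depend on $\alpha$ and are bounded in $C_b^\infty$ uniformly in $\tau$. The operator*
$$Q_\tau u(\theta)=\mathbb E\big[a_\tau(\varepsilon,\theta,Z)\,u(\phi_\tau(\theta)+\varepsilon\sigma_\tau(\theta)Z)\big]$$
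*satisfies $\|Q_\tau u\|_0\le(1+C\varepsilon)\|u\|_0$ and $|Q_\tau u|_k\le C_k\|u\|_0$ for every $k$. Moreover, for some $r$,*
$$\|P^n\Pi u-\Pi Q_{n\alpha}u\|_0\le C\varepsilon^{m-1}|u|_r\qquad\text{whenever }n\alpha\in[1,3].$$

### 5.3 Integration by parts on the space of trajectories

Call a set $N'$ *admissible* if it is a trap or is empty, and if (4) holds at every point whose complete orbit lies in $\overline\Theta\setminus N'$. Under (A6), every $\phi_k(N)$ is admissible. We fix an admissible $N'$. The constants below are uniform in $T\ge1$ and in the block lengths $\tau_1,\dots,\tau_T\in[1,3]$.

**Lemma 7.** *There are $\delta,C>0$ such that the following holds. Let $y_0,\dots,y_T$ be points with $y_0\in\overline\Theta$ and $y_T\notin N'$, and let $D_1,\dots,D_T$ be matrices, such that*
$$\sum_{k=1}^T\big(|y_k-\phi_{\tau_k}(y_{k-1})|+\|D_k-D\phi_{\tau_k}(y_{k-1})\|\big)\le\delta .$$
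*Then the linear map $\mathbf B:(v_k)_{0\le k\le T}\mapsto(v_k-D_kv_{k-1})_{1\le k\le T}$ satisfies $\|(\mathbf B\mathbf B^\top)^{-1}\|\le CT^2$.*

*Proof.* For a trap $O$, the set $\bigcup_{\tau\in[1,3]}\phi_\tau(\overline O)$ is a compact subset of $O$. For small $\delta$, the sequence $(y_k)$ can therefore leave neither $\overline\Theta$ nor $N'$. Since $y_T\notin N'$, it lies in $\overline\Theta\setminus N'$. For small $\delta$, the matrices $D_k$ and $D_k^{-1}$ are also uniformly bounded.

For $\xi=(\xi_1,\dots,\xi_T)$, set $\xi_0=\xi_{T+1}=0$. The vector $e=\mathbf B^\top\xi$ has components $e_k=\xi_k-D_{k+1}^\top\xi_{k+1}$ for $0\le k\le T$. We claim that, for $\delta$ small enough,
$$\max_k|\xi_k|\le C\sum_k|e_k| .$$
By Cauchy–Schwarz, this gives $|\xi|\le CT|\mathbf B^\top\xi|$, which is the lemma.

If the claim fails, there is a sequence of instances with $\delta\to0$, $\sum_k|e_k|\to0$ and $\max_k|\xi_k|=|\xi_{k_*}|=1$. Solving the recursion from either end gives $|\xi_k|\le C^{\min(k,T+1-k)}\sum_l|e_l|$. Hence $k_*\to\infty$ and $T-k_*\to\infty$. Next,
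$$\xi_{k+1}\cdot\bar f(y_{k+1})-\xi_k\cdot\bar f(y_k)=\xi_{k+1}\cdot\big(\bar f(y_{k+1})-D_{k+1}\bar f(y_k)\big)-e_k\cdot\bar f(y_k).$$
Since $D\phi_\tau\bar f=\bar f\circ\phi_\tau$, summing over $k<k_*$ gives
$$|\xi_{k_*}\cdot\bar f(y_{k_*})|\le C\Big(\delta+\sum_k|e_k|\Big)\to0 .$$

Extract a subsequence along which $y_{k_*+k}$, $\tau_{k_*+k}$ and $\xi_{k_*+k}$ converge for every $k\in\mathbb Z$. The limit points have the form $\phi_{t_k}(\theta)$, with $t_0=0$ and $t_k\to\pm\infty$ as $k\to\pm\infty$. Because $\overline\Theta$ and $N'$ are forward invariant, the complete orbit of $\theta$ lies in $\overline\Theta\setminus N'$. The limit vectors $\hat\xi_k$ satisfy
$$|\hat\xi_k|\le1,\qquad|\hat\xi_0|=1,\qquad\hat\xi_0\cdot v=\hat\xi_k\cdot D\phi_{t_k}(\theta)v\quad\text{for all }v .$$
Letting $k\to\pm\infty$ shows that $\hat\xi_0$ is orthogonal to $E^s(\theta)$ and $E^u(\theta)$. It is also orthogonal to $\bar f(\theta)$. This contradicts (4). ∎

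Now let $\Phi_k(\eta,\theta)$, $1\le k\le T$, be smooth maps that depend on a real parameter $\eta$. Let $y^\eta(\theta)\in\mathbb R^{d(T+1)}$ be the path defined by $y_0=\theta$ and $y_k=\Phi_k(\eta,y_{k-1})$.

**Lemma 8.** *Let $H(\eta,y)$ be smooth and supported in $\{y_0\in\overline\Theta,\ y_T\notin N'\}$, and let $I(\eta)=\int H(\eta,y^\eta(\theta))\,d\theta$. Suppose that $\eta$ satisfies*
$$\sum_{k=1}^T\sup_{\overline\Theta}\big(|\Phi_k(\eta,\cdot)-\phi_{\tau_k}|+\|D\Phi_k(\eta,\cdot)-D\phi_{\tau_k}\|\big)\le\delta .\tag{13}$$
*Let $\Lambda\ge1$ bound the partial derivatives of orders $1$ to $j+1$ of all the $\Phi_k$ on $\{\eta\}\times\overline\Theta$. Then*
$$|I^{(j)}(\eta)|\le C(T\Lambda)^p\int\max_{|\beta|\le j}\big|(\partial_{\eta,y}^\beta H)(\eta,y^\eta(\theta))\big|\,d\theta,\tag{14}$$
*where $C$ and $p$ depend on $j$, but not on $H$ or the $\Phi_k$.*

*Proof.* Define $\Psi(\eta,y)=(y_k-\Phi_k(\eta,y_{k-1}))_{1\le k\le T}$. The map $y\mapsto(y_0,\Psi)$ is a triangular diffeomorphism with Jacobian $1$. In particular, $\mathbf B=D_y\Psi$ is onto everywhere. The vector field
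$$Y=-\mathbf B^\top(\mathbf B\mathbf B^\top)^{-1}\partial_\eta\Psi$$
is therefore smooth, and it satisfies $(\partial_\eta+Y\cdot\nabla_y)\Psi=0$.

Let $\psi$ be smooth with compact support in $\mathbb R^{dT}$. Then $H\,\psi(\Psi)$ has compact support in $y$, and an integration by parts gives
$$\frac d{d\eta}\int H\,\psi(\Psi)\,dy=\int(\mathcal DH)\,\psi(\Psi)\,dy,\qquad\mathcal DH=\partial_\eta H+\operatorname{div}_y(HY).$$
Integrate this identity in $\eta$, change variables to $(y_0,\Psi)$, and let $\psi$ tend to the Dirac mass at $0$. This gives the case $j=1$ of
$$I^{(j)}(\eta)=\int(\mathcal D^jH)(\eta,y^\eta(\theta))\,d\theta ,$$
and the other cases follow by iteration.

The function $\mathcal D^jH$ is a sum of at most $CT^j$ terms. Each term is a derivative of $H$ times at most $j$ derivatives of entries of $Y$, all of order at most $j$. It vanishes outside the support of $H$. At a path $y^\eta(\theta)$ in this support, (13) keeps the path in $\overline\Theta$, and Lemma 7 gives $\|(\mathbf B\mathbf B^\top)^{-1}\|\le CT^2$. By the formula for the derivative of an inverse matrix, the derivatives of $Y$ of order at most $j$ are bounded there by $C(T\Lambda)^p$. ∎

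### 5.4 An expansion with a polynomial remainder

**Proposition 9.** *Assume (A1)–(A4). Let $\Theta$ be a trap containing the support of $\rho$, and let $N'$ be admissible. Let $J\ge1$ and $m\ge2J+1$. There are $C,p,r$ such that, for all $h\in C_b^\infty$ vanishing on $N'$,*
$$\Big|\mathbb E[\Pi h(\theta_n,X_n)]-\sum_{j<J}\alpha^jV_j(t,h)\Big|\le C\alpha^Jt^p\|h\|_r\qquad(t=n\alpha\in[1,\alpha^{-1/2}]),\tag{15}$$
$$|V_j(t,h)|\le Ct^p\int_\Theta\max_{|\beta|\le2j}\big|(\partial^\beta h)(\phi_t(\theta))\big|\,d\theta\qquad(t\ge1,\ j<J).\tag{16}$$

*Proof.* We treat case (a) of (A4). Case (b) is reduced to it in Appendix B.4.

**Reduction to blocks.** Write $n=n_1+\dots+n_T$ with $\lceil1/\alpha\rceil\le n_k<2\lceil1/\alpha\rceil$. Then $\tau_k=n_k\alpha\in[1,3]$ and $T\le t\le1/\varepsilon$. With $Q_k=Q_{\tau_k}$,
$$P^n\Pi h-\Pi Q_1\cdots Q_Th=\sum_{k=1}^TP^{n_1+\dots+n_{k-1}}(P^{n_k}\Pi-\Pi Q_k)\,Q_{k+1}\cdots Q_Th .$$
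By Lemma 6 and $(1+C\varepsilon)^T\le e^C$, this is bounded by $CT\alpha^J\|h\|_r$.

Let $\tilde\rho(\eta,\cdot)=\sum_{j\le m}\eta^{2j}\chi_j^*\rho$, with the adjoints taken at $x=x_0$. For $z=(z_1,\dots,z_T)$, let $I_z(\eta)$ be the integral of Lemma 8 for
$$\Phi_k(\eta,\theta)=\phi_{\tau_k}(\theta)+\eta\,\sigma_{\tau_k}(\theta)z_k,\qquad H(\eta,y)=\tilde\rho(\eta,y_0)\,h(y_T)\prod_{k=1}^Ta_{\tau_k}(\eta,y_{k-1},z_k).$$
If $Z=(Z_1,\dots,Z_T)$ consists of independent standard Gaussian vectors, then
$$\mathbb E[\Pi Q_1\cdots Q_Th(\theta_0,x_0)]=\mathbb E[I_Z(\varepsilon)].$$

**Taylor expansion.** Set $\Lambda_z=1+\max_k|z_k|$. For $0\le\eta\le\varepsilon$, the product in $H$ is bounded by
$$W_z=\prod_k\big(1+C\varepsilon(1+|z_k|)^p\big).$$
Its derivatives of order at most $2J$ are bounded by $C(T\Lambda_z)^pW_z$. We claim that, for all $z$,
$$\Big|I_z(\varepsilon)-\sum_{j<2J}\frac{\varepsilon^j}{j!}I_z^{(j)}(0)\Big|\le C\varepsilon^{2J}(T\Lambda_z)^pW_z\|h\|_{2J}.$$

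If $\varepsilon T\Lambda_z\le c$, then (13) holds on $[0,\varepsilon]$, and the claim follows from (14). Otherwise, we bound the terms separately. We have $|I_z(\varepsilon)|\le CW_z\|h\|_0$, and (14) applies at $\eta=0$ for every $z$. The claim then follows from $1\le(\varepsilon T\Lambda_z/c)^{2J}$.

We have $\mathbb E[W_Z^2]\le(1+C\varepsilon)^T\le e^C$ and $\mathbb E[\Lambda_Z^{2p}]\le CT$. With $c_j=\mathbb E[I_Z^{(j)}(0)]/j!$, the Cauchy–Schwarz inequality gives
$$\Big|\mathbb E[\Pi h(\theta_n,X_n)]-\sum_{j<2J}\varepsilon^jc_j\Big|\le C\alpha^Jt^p\|h\|_r.\tag{17}$$

**Identification of the coefficients.** The $c_j$ depend on $\alpha$ only through $\tau_1,\dots,\tau_T$. Replace $\alpha$ by $\alpha/\ell$ and each $n_k$ by $\ell n_k$, and let the integer $\ell$ tend to infinity. The $\tau_k$ do not change, and both (12) and (17) apply. By uniqueness of asymptotic expansions, $c_{2j}=V_j(t,h)$ and $c_{2j+1}=0$. This proves (15).

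Finally, (16) is the bound (14) at $\eta=0$, applied to $c_{2j}$. It holds for every $t\ge1$, because we may take $\alpha=t/n$ with $n$ large. ∎

## 6 Conclusion / discussion

The $O(\alpha)$ accuracy of the ODE method does not require a unique attractor. With a smooth initial law, transversality and exponential escape from the basin boundaries can replace global stability. The bias then contains a second, computable term, which records how the algorithm chooses its attractor. Two questions remain open: the treatment of noise that is both degenerate and parameter-dependent, and the exact exponent of the bias when transversality fails.

# Appendix

## A Proof of the main results

### A.1 Proof of Theorem 1

Fix $J$. We use Proposition 9 at order $J+1$, with $m=2J+3$. Let $\bar n=\lceil1/\alpha\rceil$ and $n_0=\bar n\lceil A\log(1/\alpha)\rceil$, where $A$ is a large constant.

**Step 1: absorption.** Suppose that $h$ vanishes on $\phi_k(N)$ for some fixed $k\ge0$. By (3) and (16),
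$$|V_j(t,h)|\le Ce^{-ct}\|h\|_{2j}\qquad(t\ge1,\ j\le J).\tag{18}$$
For $A$ large enough, (15) then gives $\mathbb E[\Pi h(\theta_{n_0},X_{n_0})]=O(\alpha^J)$.

Choose $h\ge0$ equal to $0$ on $\phi_{k+1}(N)$ and to $1$ outside $\phi_k(N)$. The function $\Pi h-h$ is $O(\alpha)$ and vanishes on $\phi_{k+1}(N)$. Therefore
$$\mathbf P(\theta_{n_0}\notin\phi_k(N))\le C\alpha^J+C\alpha\,\mathbf P(\theta_{n_0}\notin\phi_{k+1}(N)).$$
Applying this for $k=1,\dots,J$ gives $\mathbf P(\theta_{n_0}\notin\phi_1(N))=O(\alpha^J)$.

Let $h_i\in C_b^\infty$ equal $1$ on $N_i$ and $0$ on the other $N_l$. On $N$, we have $\Pi h_i=\mathbf 1_{N_i}$. By Lemma 10, a chain started in $\phi_1(N_l)$ stays in $N_l$ for $e^{c/\alpha}$ steps, except with exponentially small probability. Hence, for $n_0\le n\le e^{c/\alpha}$,
$$\mathbf P(\theta_n\in N_i)=\mathbb E[\Pi h_i(\theta_{n_0},X_{n_0})]+O(\alpha^J).\tag{19}$$

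**Step 2: expansion.** The function $h_i$ does not vanish on $N$, so we apply Proposition 9 to its increments. For $\tau\in[0,2]$, set
$$\tilde h_0=h_i\circ\phi_\tau-h_i,\qquad\tilde h_l=U_l(\tau)h_i\quad(l\ge1).$$
Each trap is forward invariant and $h_i$ is constant on it. By (9), all the $\tilde h_l$ therefore vanish on $N$. Their norms are bounded uniformly in $\tau$. By (10) and (18),
$$V_j(t+\tau,h_i)-V_j(t,h_i)=\sum_{l\le j}V_{j-l}(t,\tilde h_l)=O(e^{-ct}).\tag{20}$$
Thus $V_j(t,h_i)$ converges exponentially fast to a limit $v_{i,j}$. By (3), $v_{i,0}=p_i$.

Define
$$\Delta_n=\mathbb E[\Pi h_i(\theta_n,X_n)]-\sum_{j\le J}\alpha^jV_j(n\alpha,h_i).$$
With $\tau=\bar n\alpha$, equation (12) gives $\Delta_{\bar n}=O(\alpha^{J+1})$ and
$$P^{\bar n}\Pi h_i-\Pi h_i=\sum_{l\le J}\alpha^l\,\Pi\tilde h_l+O(\alpha^{J+1}).$$
Take the expectation of this identity at time $n$, apply (15) to each $\tilde h_l$, and use (20). For $\bar n\le n\le n_0$, we obtain
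$$|\Delta_{n+\bar n}-\Delta_n|\le C\alpha^{J+1}(n\alpha)^p.$$
There are $O(\log(1/\alpha))$ such increments up to $n_0$, so $\Delta_{n_0}=O(\alpha^J)$. For $A$ large, we also have $V_j(n_0\alpha,h_i)=v_{i,j}+O(\alpha^J)$. Together with (19), this proves (5).

**Step 3: the first coefficient.** Let
$$\mathcal J(s,\tau)=\int\rho_s\,\mathcal A(h_i\circ\phi_\tau)\,d\theta=\int(\mathcal A^*\rho_s)\,h_i\circ\phi_\tau\,d\theta .$$
By (9) and an integration by parts,
$$V_1(t,h_i)=-\int\operatorname{div}\big(\rho\,g(\cdot,x_0)\big)\,h_i\circ\phi_t\,d\theta+\int_0^t\mathcal J(s,t-s)\,ds .$$
By (3), $h_i\circ\phi_\tau\to\mathbf 1_{\mathcal B_i}$ almost everywhere on $\Theta$. Formula (6) thus follows by dominated convergence, once we show that $|\mathcal J(s,\tau)|\le Ce^{-cs}$ uniformly in $\tau$.

For $s\le1$, the second expression of $\mathcal J$ gives this bound. Let $s\ge1$. Since $\mathcal Ah_i=0$ on $N$, we have $|\mathcal J(s,0)|\le Ce^{-cs}$. For an integer $\ell\ge0$ and $\tau\in[0,1]$,
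$$\mathcal J(s,\ell+\tau)-\mathcal J(s,\ell)=\int\rho(\theta)\,\big[\mathcal A(\tilde h_0\circ\phi_\ell)\big](\phi_s(\theta))\,d\theta .$$
By polarization, $\mathcal A$ is a finite sum of operators $a(\theta)\partial_e^j$, with $j\in\{1,2\}$, $a\in C_b^\infty$ and $e$ a constant vector.

Split $[0,s+\ell]$ into blocks with lengths in $[1,3]$, so that the $k$th block ends at time $s$. The contribution of $a\,\partial_e^j$ equals $I^{(j)}(0)$ in Lemma 8, for
$$\Phi_k=\phi_{\tau_k}+\eta e,\qquad\Phi_l=\phi_{\tau_l}\ \ (l\ne k),\qquad H=\rho(y_0)\,a(\phi_{\tau_k}(y_{k-1}))\,\tilde h_0(y_T).$$
By (14) and (3), this contribution is at most $C(s+\ell)^pe^{-c(s+\ell)}$ in absolute value. Summing over $\ell$ gives the required bound. ∎

### A.2 Proof of Theorems 2 and 3

Replace each $N_i$ by the small ball of Lemma 11. Compact subsets of the basin of $\theta_i^*$ are attracted uniformly, so (A5) and (A6) still hold and the basins do not change. Along an orbit that converges to some $\theta_i^*$, we have $E^s=\mathbb R^d$. The empty set is therefore admissible, and Proposition 9 applies to every $h$. Take $m=5$, and let $n_0$ be as above with $A$ large.

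**Large times.** Let $2n_0\le n\le e^{c/\alpha}$. Apply Theorem 1 at time $n-n_0$, and Lemma 11 to the last $n_0$ steps. This gives
$$\mathbb E[\Pi h(\theta_n,X_n)]=\sum_i(p_i+\alpha v_i)\big(h(\theta_i^*)+\alpha V_i^{\rm loc}\big)+O(\alpha^2).\tag{21}$$
We have $\Pi h-h=O(\alpha)$. By (3) at time $t/2$ and the contraction in $N$,
$$\mathbb E[h(\phi_t(\theta_0))]=\sum_ip_ih(\theta_i^*)+O(e^{-ct}).$$
Theorem 2 follows in this range.

For Theorem 3, write $\Pi h=h+\alpha\chi_1h+O(\alpha^2)$. Since $\pi\chi_1h=0$,
$$\chi_1h=(I-K)G\chi_1h=(I-P)G\chi_1h+O(\alpha).$$
By telescoping, the average of $\mathbb E[\chi_1h(\theta_k,X_k)]$ over $n\le k<2n$ is $O(\alpha+1/n)=O(\alpha)$. Averaging (21) proves Theorem 3, after decreasing $c$.

**Remaining times.** For $n\alpha\le1$, Theorem 2 follows from (12). For $1/\alpha\le n\le2n_0$, it follows from (15) with $J=2$, provided that $V_1(t,h)$ is bounded in $t$.

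By (20), this is true for each $h_i$. Subtracting a combination of the $h_i$, we may assume that $h(\theta_i^*)=0$ for all $i$. By (10),
$$V_1(t+s,h)=V_1(t,h\circ\phi_s)+V_0(t,U_1(s)h).$$
On $N$, Lemma 11 shows that $h\circ\phi_s$ and its derivatives are $O(e^{-cs})$, and that $U_1(s)h$ is bounded. Elsewhere, these quantities are $O(e^{Cs})$. Hence (16) and (3) give
$$|V_1(t+s,h)|\le C+Ct^p\big(e^{-cs}+e^{Cs-ct}\big)\qquad(t\ge1).$$
Taking $s=\lambda t$ with $\lambda>0$ small enough shows that $V_1(\cdot,h)$ is bounded. ∎

### A.3 Proof of Theorem 4

There is no Markovian component in this example, and we write $\theta=(x,y)$. Let $\nu=8/\gamma$ and
$$\mathcal U(x,y)=\tfrac14x^4-\tfrac12x^2+\tfrac\nu2y^2(1-2x^2)+2\nu^2y^4 .$$
The gradient flow is
$$\dot x=x(1-x^2+2\nu y^2),\qquad\dot y=-\nu y(1-2x^2+8\nu y^2).$$
The function $\mathcal U$ is a strictly convex quadratic in $(x^2,y^2)$, so it is coercive. Its critical points are the saddles $(0,0)$ and $(\pm1,0)$, and four minima with $x^2=3/2$ and $y^2=1/(4\nu)$. All are non-degenerate.

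Take $\Theta=\{\mathcal U<1\}$. To make the gradient bounded, compose $\mathcal U$ with a smooth nondecreasing function that is the identity below $2$ and constant above $3$. Let the noise $(\xi_n,\xi_n')$ be uniform on $[-1,1]^2$. Set $\bar y=(2\nu)^{-1/2}$, and let $\rho$ be supported in $\Theta\cap\{y>0\}$ and positive at $(0,\bar y/4)$.

Assumptions (A1)–(A4) are clear, and Lemma 12 gives (A5) and (A7). The flow preserves $\{y>0\}$, so the $p_i$ of the two upper minima sum to $1$. It is thus enough to show that $\mathbf P(y_n\le0)\ge c\alpha^\gamma$.

Condition on the event $\{|x_0|\le\alpha^\gamma,\ y_0\le\bar y/2\}$, whose probability is at least $c\alpha^\gamma$. Let $n_*=\lceil\gamma\log(1/\alpha)/(4\alpha)\rceil$. Let $\tau$ be the first $n$ such that $|x_n|>1/2$, or $y_n>\bar y$, or $y_n\le\alpha/2$.

Before $\tau$, the drift multiplies $x_n$ by a factor in $[1,1+2\alpha]$. Therefore
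$$\mathbb E[x_{n_*\wedge\tau}^2]\le e^{4\alpha n_*}(\alpha^{2\gamma}+\alpha)\to0\qquad(\alpha\to0).$$
Up to time $\tau$, we also have $y_n\le\tilde y_n$, where
$$\tilde y_0=y_0,\qquad\tilde y_{n+1}=(1-\nu\alpha/2)\tilde y_n+\alpha\xi_{n+1}'.$$
By Hoeffding's inequality and a union bound, $\mathbf P(\max_{n\le n_*}\tilde y_n>\bar y)\to0$. Since $(1-\nu\alpha/2)^{n_*}\le\alpha$ and the noise is symmetric, $\mathbf P(\tilde y_{n_*}\le\alpha/2)\ge1/2$. Hence, with probability at least $1/3$,
$$\tau\le n_*,\qquad|x_\tau|\le1/2,\qquad y_\tau\le\alpha/2 .$$

On this event $|y_\tau|\le3\alpha/4$, because $y_{\tau-1}>\alpha/2$. Given the past, $y_{\tau+1}$ is then uniform on an interval of length $2\alpha$ that contains $[-\alpha/4,\alpha/4]$, and it is independent of $x_{\tau+1}$. The conditional law of $\theta_{\tau+1}$ thus dominates a measure of mass $1/4$ that is invariant under $y\mapsto-y$. The dynamics commutes with this reflection. At every later time, the conditional probability of $\{y_n\le0\}$ is therefore at least $1/8$. ∎

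## B Technical lemmas

### B.1 Proof of Lemma 5

Let $P_j=\sum_{|\beta|=j}K^\beta\partial^\beta/\beta!$, so that $P_0=K$. By Taylor's formula, $Pw-\sum_{j\le k}\alpha^jP_jw$ is bounded by $C\alpha^{k+1}\|w\|_{k+1}$, with a local norm. For $j\ge1$, define recursively
$$R_j=\sum_{l=1}^jP_l\chi_{j-l}-\sum_{l=1}^{j-1}\chi_lL_{j-l},\qquad L_j=\pi R_j,\qquad\chi_j=GR_j .$$
By induction, these operators have order at most $j$ and vanish on constants. The Poisson equation $(I-K)\chi_j=R_j-L_j$ reads
$$\sum_{l=0}^jP_l\chi_{j-l}=\sum_{l=0}^j\chi_lL_{j-l}.$$
Expand each $P\chi_lu$ to order $m-l$. The terms of degree at most $m$ in $\alpha$ cancel in $P\Pi u-\Pi Su$. The Taylor remainders and the remaining terms of $\Pi Su$ give (8).

We have $R_1=f\cdot\nabla$, which gives $L_1$ and $\chi_1$. Since $\pi\chi_1=0$,
$$L_2=\pi(P_1\chi_1+P_2)=\mathbb E_\pi[Dg(\theta,X')F]\cdot\nabla+\tfrac12\mathbb E_\pi\big[FF^\top+Fg'^\top+g'F^\top\big]:D^2,$$
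where $g'=g(\theta,X')$. We have $\mathbb E_\pi[F-\bar f+g'\mid X]=g(\theta,X)$, and $g'$ is centered with the same law as $g(\theta,X)$. Expanding (2) then shows that the last matrix equals $\Sigma+\bar f\bar f^\top$. Hence $L_2=\frac12L_1^2+\mathcal A$. ∎

### B.2 Proof of Lemma 6

Let $\mathcal T=\partial_t-\bar f\cdot\nabla$. Its right inverse with zero initial value is
$$\mathcal T^{-1}w(t,\theta)=\int_0^tw(s,\phi_{t-s}(\theta))\,ds .$$
We have $\mathcal T\phi_t=0$. The matrix $\Gamma=\mathcal T^{-1}(D\phi_t\Sigma D\phi_t^\top)$ is positive semidefinite. By (A4)(a), it is uniformly positive definite for $t\in[1,3]$. Let $\sigma_t=\Gamma_t^{1/2}$.

A *symbol* is a polynomial $\mathfrak a=\sum_\beta\mathfrak a_\beta\zeta^\beta$ in $\zeta\in\mathbb R^d$, where each $\mathfrak a_\beta$ is a polynomial in $\varepsilon$ with coefficients in $C_b^\infty([0,3]\times\mathbb R^d)$. For the given function $u$, set
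$$[\mathfrak a](t,\theta)=\sum_\beta\mathfrak a_\beta(t,\theta)\,\mathbb E\big[(\varepsilon^{|\beta|}\partial^\beta u)(\phi_t(\theta)+\varepsilon\sigma_t(\theta)Z)\big].$$
Let $\partial$ be a first-order derivative in $t$ or $\theta$. Differentiating a Gaussian expectation in its mean and covariance gives
$$\partial[\mathfrak a]=\big[\partial\mathfrak a+\varepsilon^{-1}(\zeta\cdot\partial\phi_t)\,\mathfrak a+\tfrac12(\zeta^\top\partial\Gamma\,\zeta)\,\mathfrak a\big].\tag{22}$$
By Gaussian interpolation, this also holds where $\Gamma$ is singular. Thus $\varepsilon\partial$ maps symbols to symbols. In particular, every $k$th derivative of $[\mathfrak a]$ is bounded by $C\varepsilon^{-k}|u|_r$ for some $r$.

Apply (22) to the operator $\mathcal E=\sum_{j=1}^m\varepsilon^{2j}(\partial_t^j/j!-L_j)$.

- The term $j=1$ acts on symbols as $\varepsilon^2\big(\mathcal T+\frac12\zeta^\top D\phi_t\Sigma D\phi_t^\top\zeta\big)$.
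- We have $\partial_t\phi_t=D\phi_t\bar f$, and the second-order part of $L_2$ is $\frac12(\Sigma+\bar f\bar f^\top):D^2$. The term $j=2$ thus acts as $-\frac12\varepsilon^2\zeta^\top D\phi_t\Sigma D\phi_t^\top\zeta$, plus a multiple of $\varepsilon^3$.
- Each term $j\ge3$ acts as a multiple of $\varepsilon^j$.

Therefore $\mathcal E[\mathfrak a]=\varepsilon^2[(\mathcal T+\varepsilon\mathcal R)\mathfrak a]$, where $\mathcal R$ is a differential operator in $(t,\theta)$ that maps symbols to symbols. Take
$$\mathfrak a=\sum_{l=0}^m(-\varepsilon\mathcal T^{-1}\mathcal R)^l\,1,\qquad w_t=[\mathfrak a](t,\cdot).$$
Then $w_0=u$, and $(\mathcal T+\varepsilon\mathcal R)\mathfrak a$ is $\varepsilon^{m+1}$ times a symbol. Taylor's formula in $t$ gives
$$|w_{t+\alpha}-Sw_t|_m\le C\varepsilon^{m+1}|u|_r .$$
We have $\|\Pi w\|_0\le C|w|_m$, and the right side of (8) for $w_t$ is at most $C\varepsilon^{m+1}|w_t|_{2m}$. Hence
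$$\|P\Pi w_t-\Pi w_{t+\alpha}\|_0\le C\varepsilon^{m+1}|u|_r .$$
Summing over at most $3/\varepsilon^2$ steps proves the comparison, with $Q_\tau u=w_\tau$.

For $\tau\in[1,3]$, Gaussian integration by parts replaces $\varepsilon^{|\beta|}\partial^\beta$ by a polynomial in $Z$ and $\sigma_\tau^{-1}$. This gives the weight $a_\tau$. Since $\mathfrak a=1$ at $\varepsilon=0$, we have $a_\tau(0,\cdot,\cdot)=1$ and $\mathbb E|a_\tau|\le1+C\varepsilon$.

Finally, $Q_\tau$ has a kernel of the form $\varepsilon^{-d}k\big(\theta,(y-\phi_\tau(\theta))/\varepsilon\big)$. The function $k$ and its derivatives have Gaussian decay in the second variable, uniformly in $\theta,\tau,\varepsilon$. Differentiating this kernel gives the bounds on $|Q_\tau u|_k$. ∎

### B.3 Behavior inside a trap

**Lemma 10.** *Assume (A1)–(A2). For every initial state and every $\lambda>0$,*
$$\mathbf P\Big(\max_{k\le3/\alpha}|\theta_k-\phi_{k\alpha}(\theta_0)|>\lambda\Big)\le Ce^{-c\lambda^2/\alpha}.\tag{23}$$
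*If $O$ is a trap and $O_0\subset O$ is compact, there is $c>0$ such that a chain started in $O_0$ stays in $O$ for $e^{c/\alpha}$ steps with probability at least $1-e^{-c/\alpha}$.*

*Proof.* The increments of $\theta_k+\alpha g(\theta_k,X_k)$ are $O(\alpha)$. By the Poisson equation, their conditional mean is $\alpha\bar f(\theta_k)+O(\alpha^2)$. Azuma's maximal inequality and Gronwall's lemma give (23).

Let $O_1\subset O$ be a compact neighborhood of $O_0\cup\bigcup_{t\in[1,2]}\phi_t(\overline O)$. The set $\bigcup_{t\in[0,2]}\phi_t(O_1)$ is a compact subset of $O$. Fix $\lambda$ small enough. A block of $\lceil1/\alpha\rceil$ steps that starts in $O_1$ and deviates by at most $\lambda$ then stays in $O$ and ends in $O_1$. A union bound over the blocks concludes the proof. ∎

**Lemma 11.** *Assume (A1), (A2) and (A7), and let $h\in C_b^\infty$. In a suitable Euclidean norm, every small enough ball $O$ around $\theta_i^*$ is a trap with the following properties.*

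*(i) On $O$, each $U_j(t)h$ converges exponentially fast to a constant, in every $C^r$ norm.*

*(ii) Let $n_0\sim A\alpha^{-1}\log(1/\alpha)$ with $A$ large. Uniformly on $O\times\mathcal X$,*
$$P^{n_0}\Pi h=h(\theta_i^*)+\alpha V_i^{\rm loc}+O(\alpha^2).$$

*Proof.* Choose the inner product so that $\langle v,D\bar f(\theta)v\rangle\le-c|v|^2$ on a ball of radius $3R$ around $\theta_i^*$. Let $O$ have radius $R$. All these concentric balls are traps, and the linearized flow contracts exponentially on them.

For $k\ge2$, $D^k\phi_t$ solves the linearized equation with a source made of products of lower derivatives. By induction, every $D^k\phi_t$ with $k\ge1$ decays exponentially on the largest ball.

The $\mathcal A_l$ vanish on constants. An induction on $j$ in (9) thus shows that all spatial derivatives of $U_j(t)h$ of positive order decay exponentially there. So does $\partial_tU_j(t)h=\sum_{l\le j}\mathcal A_lU_{j-l}(t)h$. This proves (i). Evaluating at $\theta_i^*$ shows that the limits for $j=0$ and $j=1$ are $h(\theta_i^*)$ and $V_i^{\rm loc}$.

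For (ii), sum (11) along the $n_0$ steps of the chain. On the ball of radius $2R$, each term is $O(\alpha^{m+1})$. Outside this ball, each term is at most a power of $1/\alpha$, and the probability of being there is exponentially small by Lemma 10. Since $m\ge3$, we get $P^{n_0}\Pi h=\Pi u_{n_0\alpha}+O(\alpha^2)$ on $O\times\mathcal X$. Now apply (i). ∎

### B.4 Proposition 9 for exogenous noise

Assume (A4)(b). We add noise to the recursion and then extrapolate its amplitude to zero.

Let $\xi_n$ be independent and uniform on $\{-1,1\}^d$, and independent of the original noise. Replace $F_{n+1}$ by $F_{n+1}+\lambda\xi_{n+1}$, with $\lambda\in[0,1]$. The ODE is unchanged and $\Sigma$ becomes $\Sigma+\lambda^2I$. Case (a) therefore applies for every fixed $\lambda>0$.

By the construction in Appendix B.1, $\Pi h$ and $V_j(t,h)$ are polynomials in $\lambda$ of bounded degree. Lagrange interpolation from finitely many fixed positive nodes gives (16) at $\lambda=0$. The same interpolation gives (15), once we prove the following claim and apply it to the coefficients of $\Pi h$.

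*Claim.* If $u(\theta,x)$ vanishes for $\theta\in N'$, then $\lambda\mapsto\mathbb E[u(\theta_n,X_n)]$ is within $C\alpha^Jt^p\|u\|_{2J}$ of a polynomial of degree less than $2J$, uniformly on $[0,1]$.

Use the blocks of Section 5.4 and condition on all the variables $X,\omega,\xi$, which are independent of $\theta_0$. Put $\eta=\lambda\varepsilon$. Within block $k$, with indices counted from its start,
$$\theta_j=\theta+\eta\,\varepsilon\sum_{l\le j}\xi_l+\alpha\sum_{l<j}F(\theta_l,\omega_{l+1}).$$
Let $\Phi_k(\eta,\theta)$ be the last iterate of the block, and let $s_k=1+\max_j|\varepsilon\sum_{l\le j}\xi_l|$. Each moment of $s_k$ is bounded uniformly in $\alpha$. By Gronwall's lemma, the derivatives of $\Phi_k$ of order $j\ge1$ are bounded by $Cs_k^j$. Those that involve only $\theta$ are bounded by $C$.

Let $\Omega$ be the event that (13) holds for all $\eta\in[0,\varepsilon]$. We show that $\mathbf P(\Omega^c)\le C\alpha^JT^p$.

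First, replacing $\eta$ by $0$ changes the left side of (13) by at most $C\varepsilon\sum_ks_k^2$. By Markov's inequality, this exceeds $\delta/2$ with probability at most $C(\varepsilon T)^{2J}$.

Second, at $\eta=0$, the pair $(\theta_j,D_\theta\theta_j)$ is itself a stochastic approximation. Its second component is bounded during a block, so it satisfies (A1)–(A2) after a truncation. Because the noise is exogenous, its averaged ODE has solution $(\phi_t,D\phi_t)$. Apply (23) with threshold $c\delta/T$ at the points of a $(c\delta/T)$-net of $\overline\Theta$, and use the bound on the second derivatives in $\theta$. The left side of (13) at $\eta=0$ then exceeds $\delta/2$ with probability at most
$$CT^{d+1}e^{-c/(\alpha T^2)}\le C\alpha^JT^p.$$

On $\Omega$, apply Lemma 8 with $H=\rho(y_0)u(y_T,X_n)$. The integral $I(\lambda\varepsilon)$ differs from its Taylor polynomial of degree $2J-1$ by at most
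$$C\varepsilon^{2J}\big(T\max_ks_k\big)^p\|u\|_{2J}.$$
On $\Omega^c$, we use $|I|\le\|u\|_0$. Since $\mathbb E[u(\theta_n,X_n)]=\mathbb E[I(\lambda\varepsilon)]$ and $\Omega$ does not depend on $\lambda$, taking expectations proves the claim. ∎

### B.5 Morse–Smale systems

**Lemma 12.** *Let $\Theta$ be a trap containing the support of $\rho$. Suppose that all equilibria in $\overline\Theta$ are hyperbolic, and that some continuous function decreases strictly along the non-constant orbits in $\overline\Theta$. Then (A5) and (A7) hold, with $N_i$ small balls around the stable equilibria. If the stable and unstable manifolds meet transversally, (A6) holds too.*

*Proof.* The equilibria are isolated, hence finite in number. Choosing the balls as in the proof of Lemma 11 gives (A7). Every complete orbit in $\overline\Theta$ converges to an equilibrium at both ends. The spaces $E^s$ and $E^u$ contain the tangent spaces of the corresponding stable and unstable manifolds. Transversality therefore gives (A6).

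It remains to prove (3). Around each unstable equilibrium, choose a small box $O$ in adapted stable and unstable coordinates $(y^s,y^u)$. We take these boxes disjoint from each other and from $N$. Consider two orbits in $O$ that start with the same $y^s$. Their difference stays in the cone $|\Delta y^s|\le|\Delta y^u|$, where $|\Delta y^u|$ grows exponentially. By Fubini's theorem, the points whose orbit stays in $O$ during $[0,s]$ thus have measure at most $Ce^{-cs}$.

By compactness, the Lyapunov function drops by a fixed amount in unit time from any point outside $N$ and the boxes. Hence there is an integer $\ell$ such that no orbit is outside these sets at $\ell$ times that are pairwise at least $1$ apart.

Fix $\lambda\in(0,1)$. For $t$ large, the intervals $[\lambda^{2k+1}t,\lambda^{2k}t]$ with $0\le k<\ell$ are pairwise at least $1$ apart. If $\phi_t(\theta)\notin N$, the orbit avoids $N$ on $[0,t]$. It must then spend one of these intervals, say $[\lambda s,s]$, in a single box. With $L=\sup|\operatorname{div}\bar f|$, the set of such $\theta$ has measure at most
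$$Ce^{L\lambda s-c(1-\lambda)s}.$$
Choose $\lambda$ so that the exponent is negative. Since $s\ge\lambda^{2\ell}t$, summing over the intervals and the boxes gives (3). ∎
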